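\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Inner Variation as a Certificate: Instance-Optimal Federated Convex Learning under Byzantine Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, instance by instance, the error that Byzantine workers can force in federated convex learning. Variance-reduced methods remove the variation of the gradients inside each worker, and are left with an error set by the variation across workers. We show that this error can be far from optimal, and that the discarded inner variation allows the master node to do better. The proposed rule reweights the workers, by one semidefinite program, so that their outer variation is explained by their inner variation in every direction. For i.i.d.\ data from any distribution of convex Lipschitz losses, and any Byzantine fraction $\alpha<1/2$, the resulting polynomial-time method has an asymptotic error given by an explicit modulus of the instance. A local minimax lower bound matches it up to a factor $O(\ln(e/\alpha)/(1-2\alpha))$ in $\alpha$. Apart from an unavoidable one-dimensional term, a Byzantine worker costs about as much as a single poisoned sample. With $J$ samples per worker, the error drops from order $1/\sqrt J$ to $1/J$ for realizable Lipschitz losses, and $\mu$-regularized logistic regression is learned once $J\gg1/\sqrt\mu$ instead of $J\gg1/\mu$. A deterministic version covers heterogeneous finite sums.
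\end{abstract}

\section{Introduction}

Federated learning trains one model on data held by many devices, each of which has too few samples to learn alone \cite{Konecny}. Some devices may be Byzantine, meaning that they collude and send arbitrary messages \cite{Lamport}. The usual defense replaces the mean of the received gradients by a robust aggregate \cite{CSX,Yin}. Training then ends with an error that neither more iterations nor more devices can remove.

Wu, Ling, Chen and Giannakis \cite{Wu} traced this error to two sources: the \emph{inner variation} of the sample gradients within a worker, and the \emph{outer variation} $\delta^2$ of the local gradients across workers. Their Byrd-SAGA removes the first by variance reduction, so that only $\delta^2$ remains. Later work improved the speed \cite{Gorbunov,Shi,Gaucher} and established that, with a fraction $\alpha$ of attackers, an excess loss of order $\alpha\delta^2/\mu$ is optimal in the worst case for $\mu$-strongly convex problems \cite{Bucketing,NNM}. Suppose instead that every worker holds $J$ i.i.d.\ samples with gradients of norm at most $G$. The worst-case gradient error is then of order $\alpha G/\sqrt J$ \cite{Yin,Alistarh}. This gives an excess loss $\alpha GR/\sqrt J$ on a domain of diameter $R$, or $\alpha^2G^2/(\mu J)$ under strong convexity. Spectral rules attain $\sqrt{\alpha/J}$ times the largest standard deviation of the gradient over all directions \cite{Zhu,Aliakbarpour}.

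All these guarantees control the Euclidean norm of the aggregation error. They let the attackers take the noise of the noisiest direction and spend it along the flattest one. On ill-conditioned problems this can stop learning altogether, as Proposition~\ref{prop:freeze} shows. The known lower bounds concern particular hard instances and do not say whether such a loss is necessary. We therefore ask: \textit{On a given learning problem, how much error can Byzantine workers really force, and can an efficient method hold them to it?}

We answer both parts for convex Lipschitz losses. Let $h(x)$ be the excess loss of $x$ over a minimizer $x^*$, and let $\sigma(x)$ be the standard deviation of the loss difference between $x$ and $x^*$ on one sample. With many i.i.d.\ workers, and up to a logarithmic factor in $\alpha$, the answer is
\begin{equation}\label{eq:intro}
\max_x\Big\{\frac{\alpha}{\sqrt J}\,\sigma(x)+\frac\alpha J\,G\|x-x^*\|-h(x)\Big\}.
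\end{equation}
Theorem~\ref{thm:iid} attains this value in polynomial time without knowing the distribution, and Theorem~\ref{thm:lower} gives the lower bound at every distribution. The familiar factor $\alpha/\sqrt J$ multiplies only a one-dimensional quantity. The Euclidean term carries $\alpha/J$, which is the number of attackers divided by the total number of \emph{samples}. The method uses the inner variation as a yardstick. Among honest workers it equals about $J-1$ times the outer variation for every statistic, and the master selects weights that respect this relation. Attackers can inflate their inner variation to pass the test, but they are then exposed by the same test on the squared statistic.

Several ideas are borrowed. In learning discrete distributions from untrusted batches \cite{QV}, the works \cite{JO,CLM} compare the observed variance of batch frequencies with the variance predicted by their mean. A relation between mean and variance also underlies the robust learning of product distributions \cite{Arulandu}. Certifying a mean by a variance goes back to \cite{DKKLMS}, and our pair weights form a degree-two relaxation in the spirit of \cite{KSS}. The latter work gives direction-dependent errors of order $\alpha^{1-1/k}$ from certifiable $k$-th moments, at a cost exponential in $k$. Median-of-means methods give direction-dependent accuracy \cite{LMdir}, and fast learning rates with corrupted blocks \cite{LM,Chinot}, but no polynomial-time implementation of them is known to us for general convex losses. Instance-wise moduli in attack-free convex optimization appear in \cite{Local}. The new parts here are the distribution-free aggregation rule and the characterization \eqref{eq:intro}.

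\section{Problem Statement}

\subsection{Federated convex learning with Byzantine workers}

A master node communicates with $W$ workers. An unknown set $\cB$ of $B$ workers is Byzantine, where $1\le B<W/2$. The other $H=W-B$ workers form the honest set $\cH$ and hold $J\ge2$ samples each. Put $\alpha=B/W$ and $N=WJ$. The attackers know the algorithm and all honest data. The master knows $B$; an upper bound suffices, since attackers may behave honestly.

The model lies in a compact convex set $\cX\subset\mathbb R^p$ of diameter $R$, onto which the master can project. We identify a sample with its loss $\ell$. Throughout, $\ell$ is convex on $\cX$ and comes with a subgradient $\ell'(x)$ satisfying $\|\ell'(x)\|\le G$ for all $x\in\cX$. For a distribution $P$ of samples, let $f_P=E_P\,\ell$ and $f_P'=E_P\,\ell'$. Fix any minimizer $x^*$ of $f_P$ on $\cX$, and define
\[
h_P(x):=f_P(x)-f_P(x^*),\qquad \sigma_P^2(x):=\mathrm{Var}_P\big(\ell(x)-\ell(x^*)\big).
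\]
The goal is to make $h_P$ small. In the \emph{finite-sum setting} of \cite{Wu}, $P$ is uniform on the $HJ$ honest samples. In the \emph{i.i.d.\ setting}, $P$ is unknown, and the honest samples are drawn from it independently after $\cB$ is fixed. The letter $C$ denotes absolute constants that may change between occurrences.

\subsection{Limits of variance reduction}

Once the inner variation is removed, worker $w$ reports its local gradient $f_w'(x)$, the average over its samples. These vectors still scatter at distance about $G/\sqrt J$. The attackers can use this scatter to cancel any smaller gradient, even along a direction in which all honest workers agree.

\begin{Proposition}\label{prop:freeze}
Let $\alpha=1/4$ and $\mu=10^{-4}/J$. There is a distribution of labeled examples in the unit ball of $\mathbb R^{101}$ with the following property for logistic regression with regularizer $\frac\mu2\|x\|^2$. The excess loss at $0$ exceeds $0.4$. Yet, with probability tending to one as $W\to\infty$, attackers who always send zero keep Byrd-SAGA (with exact geometric medians) at the initial point $0$ forever, for every step size.
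\end{Proposition}

\subsection{What the inner variation reveals}

To avoid this failure, the error in each direction should depend on the noise in that direction. We call $\hat g$ \emph{$(a,b)$-accurate} for $P$ at $x$ if
\begin{equation}\label{eq:acc}
|\ip{\hat g-f_P'(x)}{v}|\le a\sqrt{E_P\ip{\ell'(x)}{v}^2}+bG\|v\|\qquad\text{for all }v\in\mathbb R^p.
\end{equation}
Suppose that the outer variation is $\tau$ times the inner variation. Euclidean guarantees give $b$ of order $\sqrt\tau$. We will obtain $a=O(\sqrt\tau)$ and $b=O(\tau)$.

No rule that aggregates only the local gradients can do this. Take $W=3$, $B=1$ and $G=1$, and place the local gradients at the vertices of an equilateral triangle of small side $\nu$ centered at the origin. To each edge we associate an instance in which its endpoints are honest. Their sample gradients take two values, lying on the line through that edge at distance $1/2$ from its midpoint, in proportions $(1\pm\nu)/2$. Then $\tau=\nu^2/(1-\nu^2)$ for every statistic. Along the outer unit normal $v$ of the edge, every honest sample gradient has component $\nu/\sqrt{12}$. The three normals sum to zero, so any output computed from the vertices has $\ip{\hat g}{v}\le0$ in one of the three instances. There, \eqref{eq:acc} forces $b\ge(1-a)\nu/\sqrt{12}$. The missing information is the direction in which each worker's own samples scatter.

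\section{Algorithm Development}

We first describe the aggregation rule, which is an analysis of variance (ANOVA) across workers, and then insert it into a subgradient method.

\subsection{ANOVA aggregation}

Each worker sends the table of its $J$ sample gradients at the current point. Keeping such tables at the master is also a feature of the distributed SAGA of \cite{De}. The master divides all entries by $G$ and replaces by zero those that are missing or have norm above one. Call the results $z_{w,j}$.

The rule has parameters $\tau\in[0,2]$ and $\zeta>0$. Let $m$ be the least nonnegative integer with $2^m\ge\log_2(1/\tau)$, and let $m=0$ if $\tau=0$. For each level $i=0,\dots,m$, let $\bar z_{w,i}$ and $S_{w,i}$ be the empirical mean and covariance (normalized by $J$) of the tensor powers $z_{w,j}^{\otimes2^i}$, $j=1,\dots,J$, viewed as vectors.

The master assigns a weight $\lambda_w\in[0,1]$ to every worker and a weight $X_{ww'}=X_{w'w}$ to every pair. These range over the polytope $\mathcal P$ given by
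\begin{equation}\label{eq:poly}
\sum_w\lambda_w=H,\qquad \sum_{w'}X_{ww'}=H\lambda_w,\qquad \max\{0,\lambda_w+\lambda_{w'}-1\}\le X_{ww'}\le\lambda_w .
\end{equation}
The weighted outer and inner variations at level $i$ are
\[
\mathsf O_i(X):=\frac1{2H^2}\sum_{w,w'}X_{ww'}(\bar z_{w,i}-\bar z_{w',i})(\bar z_{w,i}-\bar z_{w',i})^\top,\qquad
\mathsf I_i(\lambda):=\frac1H\sum_w\lambda_wS_{w,i}.
\]
The master finds a feasible point, optimal up to an additive $\zeta$, of the semidefinite program
\begin{equation}\label{eq:sdp}
\min_{(\lambda,X)\in\mathcal P,\ r\ge0}\ r\qquad\text{subject to}\qquad \mathsf O_i(X)\preceq\tau\,\mathsf I_i(\lambda)+r\,\Id,\quad i=0,\dots,m.
\end{equation}
It outputs $\hat g=\frac GH\sum_w\lambda_w\bar z_{w,0}$, which satisfies $\|\hat g\|\le G$.

The indicator $\lambda^\circ$ of $\cH$, together with $X^\circ=\lambda^\circ\lambda^{\circ\top}$, belongs to $\mathcal P$. At this point $\mathsf O_i$ and $\mathsf I_i$ are the between-worker and within-worker covariances of the honest data.

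\begin{Remark}
The tensor powers are never formed. If $\Phi_i$ has them as its $N$ columns, then $\mathsf O_i-\tau\mathsf I_i=\Phi_iA\Phi_i^\top$ for an $N\times N$ matrix $A$ that is linear in $(\lambda,X)$. Its nonzero eigenvalues are those of $(\Phi_i^\top\Phi_i)^{1/2}A(\Phi_i^\top\Phi_i)^{1/2}$, and $\Phi_i^\top\Phi_i$ has entries $\ip{z_{w,j}}{z_{w',j'}}^{2^i}$. Thus \eqref{eq:sdp} minimizes an efficiently computable convex Lipschitz function over an explicit polytope. In the real-number model this takes time polynomial in $N$, $p$, $m$ and $\log(2+1/\zeta)$.
\end{Remark}

\subsection{Subgradient method with ANOVA aggregation}

Algorithm~\ref{alg} is the projected subgradient method, with $\Pi$ denoting projection onto $\cX$. The map $\mathrm{rd}$ rounds each coordinate to the nearest multiple of $R/\sqrt{pK}$. It confines the broadcast points to a fixed set $\mathcal N=\Pi(\mathrm{rd}(\cX))$ of size at most $(\sqrt{pK}+2)^p$. This allows the samples to be reused although the attackers influence the iterates.

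\begin{algorithm}[ht]
\caption{Subgradient Method with ANOVA Aggregation}\label{alg}
\begin{algorithmic}
\REQUIRE number of slots $K$; parameters $\tau,\zeta$; initial point $y^1\in\cX$
\FOR{$k=1,\dots,K$}
\STATE Master broadcasts $x^k=\Pi(\mathrm{rd}(y^k))$
\STATE Every honest worker sends its $J$ sample gradients at $x^k$
\STATE Master computes $\hat g^k$ from \eqref{eq:sdp} and sets $y^{k+1}=\Pi\big(y^k-\frac{R}{G\sqrt K}\hat g^k\big)$
\ENDFOR
\STATE Master outputs $\bar x=\frac1K\sum_kx^k$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We bound the aggregation error first, and then the learning error from above and below. All proofs are in the appendices. We write
\[
\beta:=\frac{4\alpha}{1-2\alpha},\qquad L:=\ln\frac e\alpha,\qquad \bar\alpha:=\frac{\alpha L}{1-2\alpha}.
\]

\subsection{Accuracy of the aggregate in every direction}

In the finite-sum setting, we measure heterogeneity relative to the inner variation.

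\begin{Assumption}[Relative outer variation]\label{as:ratio}
At every $x\in\mathcal N$, the honest tables satisfy
\begin{equation}\label{eq:ratio}
\mathsf O_i(X^\circ)\preceq\tau\,\mathsf I_i(\lambda^\circ)+\zeta\,\Id,\qquad i=0,\dots,m.
\end{equation}
\end{Assumption}

The bounded outer variation of \cite{Wu} implies this with $\tau=0$ and $\zeta=\delta^2/G^2$. For another example, let each worker draw its class proportions from a Dirichlet distribution of total concentration $\chi\ge2$. For any statistic, the variance of the worker's population mean is then at most $1/\chi$ times the expected within-worker variance. By the law of large numbers, the assumption holds with $\tau=2/\chi+2/J$ and any fixed $\zeta$ and $K$, with probability tending to one as $W\to\infty$.

\begin{Lemma}[Finite sums]\label{lem:det}
Under Assumption~\ref{as:ratio}, whatever the attackers send, $\hat g$ is $(a,b)$-accurate at every $x\in\mathcal N$, with $a=20\sqrt{\beta\tau}$ and $b=8\beta\tau+22\sqrt{\beta\zeta}$.
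\end{Lemma}

For i.i.d.\ data no assumption is needed. Moreover, \eqref{eq:ratio} is then nearly an equality, which improves $\sqrt\alpha$ to nearly $\alpha$. For a confidence parameter $t$ and a large absolute constant $C_0$, set
\begin{equation}\label{eq:par}
\tau=\frac{1+\alpha}{J-1},\qquad \rho=\frac LJ+\frac{C_0\,t\ln(4W)}{\alpha^2W},\qquad \zeta=\frac{\alpha\rho}J,\qquad \varepsilon=\ln(4W)\sqrt{\frac{t}{(1-2\alpha)N}} .
\end{equation}

\begin{Lemma}[I.i.d.\ data]\label{lem:iid}
Fix $x\in\cX$, let $\ln(3p^{2^m})\le t\le\alpha^2W$, and use \eqref{eq:par}. With probability at least $1-6(m+1)e^{-t}$ over the honest samples, whatever the attackers send, $\hat g$ is $(a,b)$-accurate for $P$ at $x$ with
\[
a=C\sqrt{\frac{\alpha\bar\alpha}{J}},\qquad b=C\Big(\frac{\bar\alpha}J+\varepsilon\Big).
\]
\end{Lemma}

The dimension enters this lemma only through a logarithm, and the covariance of the gradients is arbitrary and unknown.

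\subsection{Learning error and a matching lower bound}

Define the \emph{modulus} of the instance $P$ by
\[
\omega_P(a,b):=\max_{x\in\cX}\big\{a\,\sigma_P(x)+bG\|x-x^*\|-h_P(x)\big\},\qquad a,b\ge0.
\]
It is nonnegative, nondecreasing and convex, and it vanishes at the origin. Hence $c\,\omega_P(a,b)\le\omega_P(ca,cb)$ for $c\ge1$.

\begin{Theorem}\label{thm:det}
In the finite-sum setting under Assumption~\ref{as:ratio}, for every attack, Algorithm~\ref{alg} satisfies
\[
h_P(\bar x)\le\omega_P\big(C\sqrt{\beta\tau},\ C\beta\tau+C\sqrt{\beta\zeta}\big)+\frac{8GR}{\sqrt K}.
\]
\end{Theorem}

For $\tau=0$, $\zeta=\delta^2/G^2$ and a $\mu$-strongly convex objective, the first term is $O(\beta\delta^2/\mu)$, the known worst-case optimum. Any part of the outer variation that is explained by the inner variation is much cheaper: it enters the Euclidean term as $\beta\tau$ instead of $\sqrt{\beta\tau}$.

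Optimality at a single distribution needs care, because an algorithm could have $x^*$ built in. As usual, we require it to work on a small neighborhood as well. Let
\[
\mathcal U(P):=\big\{(1-q)\tilde P+qQ:\ \chi^2(\tilde P\|P)\le\alpha^2/J,\ \ 0\le q\le\alpha/J,\ \ Q\text{ any distribution of samples}\big\}.
\]
This set contains $P$. The next two theorems are our main result.

\begin{Theorem}[Upper bound]\label{thm:iid}
Let $\eta\in(0,1)$ and $t=8p\ln(pJK)+\ln(1/\eta)$, and suppose that $t\le\alpha^2W$. Run Algorithm~\ref{alg} with \eqref{eq:par}. For every $P$ and every $P'\in\mathcal U(P)$, if the honest samples are i.i.d.\ from $P'$, then with probability at least $1-\eta$, for every attack,
\[
h_{P'}(\bar x)\le\omega_P\Big(\frac{C\bar\alpha}{\sqrt J},\ \frac{C\bar\alpha}J+C\varepsilon\Big)+\frac{16GR}{\sqrt K}.
\]
\end{Theorem}

\begin{Theorem}[Lower bound]\label{thm:lower}
Fix any $P$, $W$, $J$ and $1\le B<W/2$. Consider any algorithm, which may be randomized, computationally unbounded and designed for $P$. There are $P'\in\mathcal U(P)$ and an attack such that, on honest samples i.i.d.\ from $P'$, its output $\hat x$ satisfies with probability at least $1/4$
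\[
h_{P'}(\hat x)\ge\omega_P\Big(\frac{\alpha}{32\sqrt J},\ \frac\alpha{32J}\Big).
\]
\end{Theorem}

With $K=N^2$, Algorithm~\ref{alg} runs in polynomial time, and both $\varepsilon$ and $GR/\sqrt K$ vanish as $W$ grows. The two bounds then differ only by the factor $O(\bar\alpha/\alpha)$ in the arguments of $\omega_P$, which is a constant for a fixed Byzantine fraction. Their values agree up to a power of this factor whenever $\omega_P$ scales polynomially. If $t>\alpha^2W$ and $W\ge Ct$, one can raise $B$ to $\lceil\sqrt{tW}\rceil$. Up to a logarithm, this adds $O(\sqrt{t/N})$ to the arguments.

\section{Examples}

We report no numerical experiments, and evaluate the modulus on standard problem classes instead. Write $f^*=f_P(x^*)$, and let $\tilde O$ hide powers of $\ln(e/\alpha)$ only.

\begin{Corollary}\label{cor}
In Theorem~\ref{thm:iid}, let $P'=P$, $\alpha\le0.49$, $K=N^2$ and $W\ge tJ\ln^2(4W)/\alpha^2$. With probability at least $1-\eta$ the following hold.
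\begin{enumerate}
\item If the losses are nonnegative, then $h_P(\bar x)=\tilde O\big(\alpha\sqrt{GRf^*/J}+\alpha GR/J\big)$.
\item If $f_P$ is $\mu$-strongly convex and $\sigma_P^2\le A\,h_P$ on $\cX$, then $h_P(\bar x)=\tilde O\big(\alpha^2A/J+\alpha^2G^2/(\mu J^2)\big)$.
\item If $f_P$ is $\mu$-strongly convex and the losses are nonnegative, then
\[
h_P(\bar x)=\tilde O\Big(\Big(\frac{\alpha^4G^2f^{*2}}{\mu J^2}\Big)^{1/3}+\frac{\alpha^2G^2}{\mu J^2}\Big).
\]
\end{enumerate}
\end{Corollary}

The algorithm is the same in all three cases and is not told $f^*$, $A$ or $\mu$. When $f^*=0$, as for the hinge loss on data separable with a margin, the first bound replaces $\alpha GR/\sqrt J$ by $\alpha GR/J=GRB/N$, without any smoothness. The second uses the Bernstein condition, which bounded least squares satisfies with $A$ independent of the conditioning. It divides the term $\alpha^2G^2/(\mu J)$ by a further factor $J$.

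The third covers the regularized logistic regression studied in \cite{Wu}. Let the features lie in the unit ball and let $\mu\le1$. Take for $\cX$ the ball of radius $\sqrt{2\ln2/\mu}$, which contains the unconstrained minimizer. Then $G\le3$ and $f^*\le\ln2$. For \emph{every} data distribution, the error is small once $J\gg1/\sqrt\mu$, whereas the Euclidean bounds need $J\gg1/\mu$ at constant $\alpha$. On the instance of Proposition~\ref{prop:freeze}, the error is $O(J^{-1/3})$, while that of Byrd-SAGA stays above $0.4$.

\section{Conclusions}

The inner variation hides attackers when messages are compared one at a time, but it also tells the master how much the honest workers can disagree in each direction. Using it yields a polynomial-time method whose asymptotic error is optimal at every i.i.d.\ convex Lipschitz instance, up to the factor $O(\bar\alpha/\alpha)$ in the Byzantine fraction.

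Some gaps remain. Each slot costs $J$ vectors per worker and one semidefinite program, far more than a slot of Byrd-SAGA. The vanishing term $\varepsilon$ grows like $\sqrt p$, and we do not claim that it is optimal. The lower bound is for i.i.d.\ data, and its neighborhood contains arbitrary convex Lipschitz losses, so a learner told that all losses lie in a narrower family might do better.

\appendices

\section{Proof of Lemma~\ref{lem:det}}

The proof uses two auxiliary lemmas. The first says that the weights cannot move a mean without increasing the outer variation.

\begin{Lemma}\label{lem:one}
Let $(\lambda,X)\in\mathcal P$, and let $y_1,\dots,y_W$ be reals with $\sum_{w\in\cH}y_w=0$. Put
\[
\Delta=\frac1H\sum_w\lambda_wy_w,\quad O=\frac1{2H^2}\sum_{w,w'}X_{ww'}(y_w-y_{w'})^2,\quad o=\frac1H\sum_{w\in\cH}y_w^2,\quad \theta=\max_{\substack{\mathcal S\subset\cH\\|\mathcal S|=B}}\frac1H\sum_{w\in\mathcal S}y_w^2 .
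\]
Then $\Delta^2\le\beta(O-o+4\theta)$ and $\frac1H\sum_w\lambda_wy_w^2\ge o-\theta$.
\end{Lemma}

\begin{proof}
Let $\bar\lambda_w=1-\lambda_w$. By \eqref{eq:poly}, $\sum_{\cH}\bar\lambda_w=\sum_{\cB}\lambda_w\le B$. Therefore $\frac1H\sum_{\cH}\bar\lambda_wy_w^2\le\theta$, which gives the second claim. Also $\frac BHo\le\theta$.

Since $1-X_{ww'}\le\bar\lambda_w+\bar\lambda_{w'}$, the pairs of honest workers contribute to $O$ at least
\[
o-\frac1{H^2}\sum_{w,w'\in\cH}\bar\lambda_w(y_w-y_{w'})^2=o-\frac1H\sum_{w\in\cH}\bar\lambda_w(y_w^2+o)\ge o-2\theta .
\]
Consequently $\frac1{H^2}\sum_{w\in\cB,w'\in\cH}X_{ww'}(y_w-y_{w'})^2\le O-o+2\theta$. For $w\in\cB$, \eqref{eq:poly} gives $\sum_{w'\in\cH}X_{ww'}\ge(H-B)\lambda_w$. With $y_w^2\le2(y_w-y_{w'})^2+2y_{w'}^2$ and $X_{ww'}\le\lambda_w$, we obtain
\[
(H-B)\lambda_wy_w^2\le2\sum_{w'\in\cH}X_{ww'}(y_w-y_{w'})^2+2\lambda_wHo .
\]
Summing over $\cB$ yields $\frac1H\sum_{\cB}\lambda_wy_w^2\le\frac{2H}{H-B}(O-o+3\theta)$. Finally, $H\Delta=\sum_{\cB}\lambda_wy_w-\sum_{\cH}\bar\lambda_wy_w$, and these weights total at most $2B$. By the Cauchy--Schwarz inequality,
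\[
\Delta^2\le\frac{2B}H\Big(\frac{2H}{H-B}(O-o+3\theta)+\theta\Big)\le\frac{4B}{H-B}(O-o+4\theta),
\]
and $4B/(H-B)=\beta$.
\end{proof}

Fix a unit vector $v$. For $i=0,\dots,m+1$, define
\[
c_{w,i}=\frac1J\sum_j\ip{z_{w,j}}{v}^{2^i},\qquad c_i=\frac1H\sum_{w\in\cH}c_{w,i}.
\]
Let $\Delta_i,O_i,o_i,\theta_i$ be the quantities of Lemma~\ref{lem:one} for $y_w=c_{w,i}-c_i$. For $i\le m$, let $n_i=c_{i+1}-c_i^2-o_i$. Then $O_i$, $o_i$ and $n_i$ are the quadratic forms of $\mathsf O_i(X)$, $\mathsf O_i(X^\circ)$ and $\mathsf I_i(\lambda^\circ)$ at the unit vector $v^{\otimes2^i}$. The difference between $\hat g$ and the honest average gradient, along $v$, is $G\Delta_0$.

\begin{Lemma}\label{lem:cascade}
Suppose that \eqref{eq:ratio} holds, and let $\Gamma=\max_{i\le m}(\tau n_i-o_i+2\zeta+6\theta_i)$. The weights returned by \eqref{eq:sdp} satisfy $|\Delta_0|\le8(\sqrt{\beta\Gamma}+\beta\tau)$.
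\end{Lemma}

\begin{proof}
By \eqref{eq:ratio}, $\Gamma>0$ and the returned point has $r\le2\zeta$. The quadratic form of $\mathsf I_i(\lambda)$ at $v^{\otimes2^i}$ equals
\[
\frac1H\sum_w\lambda_w(c_{w,i+1}-c_{w,i}^2)=c_{i+1}+\Delta_{i+1}-c_i^2-2c_i\Delta_i-\frac1H\sum_w\lambda_w(c_{w,i}-c_i)^2 .
\]
By $|c_i|\le1$ and the second claim of Lemma~\ref{lem:one}, this is at most $n_i+\theta_i+|\Delta_{i+1}|+2|\Delta_i|$. The constraint in \eqref{eq:sdp}, the first claim of Lemma~\ref{lem:one} and $\tau\le2$ now give
\begin{equation}\label{eq:rec}
\Delta_i^2\le\beta\Gamma+\beta\tau|\Delta_{i+1}|+2\beta\tau|\Delta_i|,\qquad i=0,\dots,m.
\end{equation}
If $\tau=0$, the claim follows. Otherwise put $e_i=|\Delta_i|/(\sqrt{\beta\Gamma}+\beta\tau)$. Then \eqref{eq:rec} implies $e_i^2\le1+e_{i+1}+2e_i$, so $e_i\le1+\sqrt{2+e_{i+1}}$. In particular, $e_{i+1}\le4s$ with $s\ge1$ implies $e_i\le4\sqrt s$.

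At the top level, $c_{w,m+1}\in[0,1]$. Thus $H\Delta_{m+1}=\sum_{\cB}\lambda_wc_{w,m+1}-\sum_{\cH}\bar\lambda_wc_{w,m+1}$ is a difference of two numbers in $[0,B]$. Hence $|\Delta_{m+1}|\le\beta$ and $e_{m+1}\le1/\tau$. Descending through the levels gives $e_0\le4\max\{1,1/\tau\}^{2^{-m-1}}\le8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
We have $\theta_i\le o_i\le\tau n_i+\zeta$ and $n_i\le c_{i+1}\le c_1$. Hence $\Gamma\le6\tau c_1+7\zeta$. Since $G^2c_1=E_P\ip{\ell'(x)}{v}^2$, Lemma~\ref{lem:cascade} gives the result.
\end{proof}

\section{Proof of Lemma~\ref{lem:iid}}

We use symmetrization, the contraction principle, and the inequalities of Bernstein and McDiarmid \cite{BLM}, together with two further facts.
\begin{itemize}
\item If $\xi_1,\dots,\xi_n$ are independent centered vectors of norm at most $2$, then $\Pr(\|\sum_j\xi_j\|^2\ge ny)\le2e^{-y/8}$ \cite[Theorem 3.5]{Pinelis}.
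\item If $A_1,\dots,A_n$ are i.i.d.\ $d\times d$ matrices with $0\preceq A_j\preceq\Lambda\,\Id$ and $EA_j\preceq\Id$, then $\Pr(\|\frac1n\sum_jA_j-EA_1\|\ge y)\le2d\,e^{-ny^2/(3\Lambda)}$ for $0<y\le1$. This is a case of the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp}.
\end{itemize}

Fix a level $i$. For $w\in\cH$, let $\xi_{w,j}=z_{w,j}^{\otimes2^i}-Ez_{w,j}^{\otimes2^i}$. These vectors have norm at most $2$, and their covariance $S$ has trace at most $1$. Put
\[
V_w=\frac1{\sqrt J}\sum_j\xi_{w,j},\qquad \bar V=\frac1H\sum_{w\in\cH}V_w,\qquad U=\{u:u^\top(S+\rho\,\Id)u\le1\}.
\]
Each $V_w$ has covariance $S$, and $\|u\|^2\le1/\rho$ on $U$. Sums over $w$ below run over $\cH$, and we use $H\ge W/2$ and $t\ge1$.

\emph{Step 1: second moments.} We claim that, with probability at least $1-5e^{-t}$, $\|\bar V\|^2\le8t/H$ and, for all $u\in U$,
\begin{equation}\label{eq:second}
\Big|\frac1H\sum_w\ip{V_w}u^2-u^\top Su\Big|\le\frac\alpha{12},\qquad
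\Big|\frac1{HJ}\sum_{w,j}\ip{\xi_{w,j}}u^2-u^\top Su\Big|\le\frac\alpha{12},\qquad \ip{\bar V}u^2\le\frac\alpha{12}.
\end{equation}
By the first fact, the bound on $\|\bar V\|$ fails with probability at most $2e^{-t}$. It implies the third inequality when $C_0$ is large.

For the first inequality, let $y_0=16\ln(4W)$ and $Y_w=\|V_w\|^2\,\mathbf 1\{\|V_w\|^2>y_0\}$. Integrating the tail bound gives $Ee^{Y_w/16}\le1+4e^{-y_0/16}=1+1/W$. Hence $EY_w\le16/W$, and $\sum_wY_w\le16(t+1)$ with probability at least $1-e^{-t}$. Replacing by zero the vectors with $\|V_w\|^2>y_0$ therefore changes the empirical and true second moments on $U$ by at most $Ct/(\rho W)\le\alpha/24$ in total. Multiply the truncated vectors by $(S+\rho\,\Id)^{-1/2}$, and apply the second fact to their outer products, with $\Lambda=y_0/\rho$ and $y=\alpha/24$. For large $C_0$, the failure probability is at most $2p^{2^m}e^{-2t}\le e^{-t}$. The second inequality follows in the same way, without truncation.

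\emph{Step 2: the $B$ largest terms.} For $u\in U$, the variable $\ip{V_w}u$ is a sum of $J$ independent centered terms. Their total variance is at most one, and each is bounded by $2/\sqrt{\rho J}\le2/\sqrt L$. Bernstein's inequality gives $\Pr(|\ip{V_w}u|>y)\le2e^{-y\sqrt L/4}$ for $y\ge\sqrt L$. With $\psi(y)=\min\{y^2,16L\}$, it follows that
\[
u^\top Su-E\psi(\ip{V_w}u)\le\int_{4\sqrt L}^\infty4y\,e^{-y\sqrt L/4}\,dy\le128e^{-L}\le48\alpha .
\]
The function $\psi$ is $8\sqrt L$-Lipschitz and $E\|V_w\|^2\le1$. By symmetrization and contraction,
\[
E\sup_{u\in U}\frac1H\sum_w\big(E\psi(\ip{V_w}u)-\psi(\ip{V_w}u)\big)\le\frac{16\sqrt L}{\sqrt{\rho H}}\le C\alpha L.
\]
By McDiarmid's inequality, the supremum exceeds its mean by at most $16L\sqrt{t/(2H)}\le16\alpha L$, with probability at least $1-e^{-t}$. Combining these bounds with \eqref{eq:second} gives $\frac1H\sum_w(\ip{V_w}u^2-16L)_+\le C\alpha L$. Thus, for all $u\in U$ and all $\mathcal S\subset\cH$ of size $B$,
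\begin{equation}\label{eq:tail}
\frac1H\sum_{w\in\mathcal S}\ip{V_w}u^2\le\frac{16LB}H+C\alpha L\le C\alpha L .
\end{equation}

\emph{Step 3: conclusion.} Take any unit vector $u$ and put $s^2=u^\top Su$. The quadratic forms $o$ and $n$ of $\mathsf O_i(X^\circ)$ and $\mathsf I_i(\lambda^\circ)$ at $u$ satisfy
\[
Jo=\frac1H\sum_w\ip{V_w}u^2-\ip{\bar V}u^2,\qquad n=\frac1{HJ}\sum_{w,j}\ip{\xi_{w,j}}u^2-\frac1{HJ}\sum_w\ip{V_w}u^2 .
\]
Let $\theta$ be as in Lemma~\ref{lem:one} for $y_w=\ip{V_w-\bar V}u/\sqrt J$. Applying \eqref{eq:second} and \eqref{eq:tail} to $u/\sqrt{s^2+\rho}$, and using $J\ge2$, we get
\[
|Jo-s^2|\le\frac\alpha4(s^2+\rho),\qquad \Big|\frac{Jn}{J-1}-s^2\Big|\le\frac\alpha4(s^2+\rho),\qquad J\theta\le C\alpha L(s^2+\rho).
\]
Since $(1+\alpha)(1-\alpha/4)\ge1+\alpha/4$, the first two bounds imply
\[
-\alpha\rho\le J(\tau n-o)\le2\alpha(s^2+\rho).
\]
The left inequality is \eqref{eq:ratio}. All of this holds at every level with probability at least $1-6(m+1)e^{-t}$.

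For $u=v^{\otimes2^i}$ with $\|v\|=1$, we have $s^2\le E\ip zv^{2^{i+1}}\le s_v^2:=E_P\ip{\ell'(x)}v^2/G^2$. Therefore $\Gamma\le C\alpha L(s_v^2+\rho)/J$. Since $\beta L=4\bar\alpha$ and $L\le\ln(4W)$, Lemma~\ref{lem:cascade} gives
\[
|\Delta_0|\le C\sqrt{\frac{\alpha\bar\alpha}J}\,(s_v+\sqrt\rho)+\frac{C\bar\alpha}J\le C\sqrt{\frac{\alpha\bar\alpha}J}\,s_v+C\Big(\frac{\bar\alpha}J+\varepsilon\Big).
\]
Finally, the bound on $\|\bar V\|$ at level $0$ shows that the honest average gradient is within $G\sqrt{8t/(HJ)}\le CG\varepsilon$ of $f_P'(x)$. \hfill$\square$

\section{Proofs of Theorems~\ref{thm:det} and~\ref{thm:iid}}

\begin{Lemma}\label{lem:learn}
If every $\hat g^k$ is $(a,b)$-accurate for $P$ at $x^k$, then $h_P(\bar x)\le\omega_P(4a,4a^2+4b)+8GR/\sqrt K$.
\end{Lemma}

\begin{proof}
Fix $x=x^k$, and write $h=h_P(x)$, $\sigma=\sigma_P(x)$ and $M=G\|x-x^*\|$. Decompose $\ip{\ell'(x)}{x-x^*}=D+T$, where $D=\ell(x)-\ell(x^*)$. By convexity and the gradient bound, $0\le T\le2M$ and $0\le h\le M$. Hence
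\[
a\sqrt{E(D+T)^2}\le a\sigma+a\sqrt{Mh}+a\sqrt{2M\,ET}\le a\sigma+\frac h2+ET+a^2M .
\]
Since $\ip{f_P'(x)}{x-x^*}=h+ET$, taking $v=x-x^*$ in \eqref{eq:acc} yields
\begin{equation}\label{eq:step}
\ip{\hat g^k}{x^k-x^*}\ge\frac h2-a\sigma-(a^2+b)M\ge\frac14h_P(x^k)-\frac14\omega_P(4a,4a^2+4b).
\end{equation}
With $\gamma=R/(G\sqrt K)$, the update satisfies $\|y^{k+1}-x^*\|^2\le\|y^k-x^*\|^2-2\gamma\ip{\hat g^k}{y^k-x^*}+\gamma^2G^2$. Summing over $k$ and using $\|x^k-y^k\|\le R/\sqrt K$ gives $\frac1K\sum_k\ip{\hat g^k}{x^k-x^*}\le2GR/\sqrt K$. Averaging \eqref{eq:step} and using the convexity of $h_P$ completes the proof.
\end{proof}

Theorem~\ref{thm:det} follows directly from Lemmas~\ref{lem:det} and~\ref{lem:learn}.

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
We have $m+1\le2^m\le2\log_2J$ and $\ln|\mathcal N|\le2p\ln(pJK)$. The chosen $t$ therefore meets the condition of Lemma~\ref{lem:iid}, and $6(m+1)|\mathcal N|e^{-t}\le\eta$. With probability at least $1-\eta$, that lemma holds for $P'$ at all points of $\mathcal N$. This event concerns only the honest samples. On it, under any attack, every $\hat g^k$ is $(a,b)$-accurate for $P'$.

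We now pass from $P'$ to $P$. Let $a_0=\alpha/\sqrt J$ and $b_0=\alpha/J$. By the Cauchy--Schwarz inequality, every bounded function $\phi$ of a sample satisfies
\begin{equation}\label{eq:shift}
|E_{P'}\phi-E_P\phi|\le a_0\sqrt{\mathrm{Var}_P\,\phi}+2b_0\sup|\phi| .
\end{equation}
Apply this to $\phi=\ip{\ell'(x)}v$ and to $\phi^2$. As $a_0\le\sqrt{b_0}$, the latter gives $\sqrt{E_{P'}\phi^2}\le\sqrt{E_P\phi^2}+2\sqrt{b_0}\,G\|v\|$. So every $\hat g^k$ is $(a+a_0,\ b+a^2+3b_0)$-accurate for $P$. Here $a+a_0\le C\bar\alpha/\sqrt J$ and $(a+a_0)^2\le C\bar\alpha/J$. Lemma~\ref{lem:learn} gives
\[
h_P(\bar x)\le\omega_P\Big(\frac{C\bar\alpha}{\sqrt J},\frac{C\bar\alpha}J+C\varepsilon\Big)+\frac{8GR}{\sqrt K}.
\]
Next apply \eqref{eq:shift} to $\phi=\ell(y)-\ell(x^*)$, and let $\omega_0=\omega_P(a_0,2b_0)$. For all $y\in\cX$,
\[
|f_{P'}(y)-f_{P'}(x^*)-h_P(y)|\le h_P(y)+\omega_0 .
\]
Using this at $\bar x$ and at a minimizer of $f_{P'}$ gives $h_{P'}(\bar x)\le2h_P(\bar x)+2\omega_0$. The constant factors are absorbed into the arguments of $\omega_P$.
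\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Let $\omega$ be the claimed bound, which we may assume positive, and let $x$ attain the maximum defining it. Write $h=h_P(x)$, $\sigma=\sigma_P(x)$, $M=G\|x-x^*\|>0$ and $D=\ell(x)-\ell(x^*)$. We construct $P_+,P_-\in\mathcal U(P)$, with objectives $f_+,f_-$, such that
\begin{equation}\label{eq:pair}
f_++f_-\text{ is a positive multiple of }f_P,\qquad f_+(x^*)-f_+(x)\ge2\omega,\qquad \mathrm{TV}(P_+^J,P_-^J)\le\alpha/4 .
\end{equation}

\emph{Case $\sigma\ge M/\sqrt J$.} Let $s=\alpha/(8\sqrt J)$, so that $2\omega\le s\sigma-h$. Define $dP_\pm=(1\mp s(D-h)/\sigma)\,dP$. These are distributions, because $ED=h$ and $s|D-h|/\sigma\le\alpha/4$. We have $f_++f_-=2f_P$ and $f_+(x^*)-f_+(x)=s\sigma-h$. Also $\chi^2(P_\pm\|P)=s^2$, so
\[
\mathrm{TV}(P_\pm^J,P^J)\le\tfrac12\sqrt{(1+s^2)^J-1}\le\alpha/8 .
\]

\emph{Case $\sigma<M/\sqrt J$.} Let $q=\alpha/(4J)$, so that $2\omega\le qM-h$. Let $P_\pm$ draw from $P$ with probability $1-q$, and otherwise return the linear loss $y\mapsto\mp G\ip{x-x^*}y/\|x-x^*\|$. Then $f_++f_-=2(1-q)f_P$ and $f_+(x^*)-f_+(x)=qM-(1-q)h$. The total variation distance in \eqref{eq:pair} is at most $Jq$.

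This proves \eqref{eq:pair}. Since $x^*$ minimizes $f_++f_-$, every $y\in\cX$ satisfies
\begin{equation}\label{eq:sep}
h_{P_+}(y)+h_{P_-}(y)\ge f_+(y)-f_+(x)+f_-(y)-f_-(x^*)\ge f_+(x^*)-f_+(x)\ge2\omega .
\end{equation}

The attack is the standard contamination coupling \cite{CGR}. Let $\nu=\mathrm{TV}(P_+^J,P_-^J)$. For either sign, the distribution $\max\{P_+^J,P_-^J\}/(1+\nu)$ equals $(P_\pm^J+\nu Q_\pm)/(1+\nu)$ for some distribution $Q_\pm$ of datasets. Mark each worker independently with probability $\nu/(1+\nu)$. Marked workers draw their datasets from $Q_\pm$, the others draw from $P_\pm^J$, and all follow the protocol.

The output has the same law under both signs. By \eqref{eq:sep}, for one of the signs its excess loss is at least $\omega$ with probability at least $1/2$. By Markov's inequality, more than $B$ workers are marked with probability at most $1/4$. Hence there is a marked set of size at most $B$ conditional on which the error is at least $\omega$ with probability at least $1/4$. Take any $\cB$ containing this set. \hfill$\square$

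\section{Proofs of Corollary~\ref{cor} and Proposition~\ref{prop:freeze}}

\begin{proof}[Proof of Corollary~\ref{cor}]
The condition on $W$ gives $\varepsilon\le\bar\alpha/J$. The error is thus at most $\omega_P(a,b)+16GR/N$, with $a=\tilde O(\alpha/\sqrt J)$ and $a^2+b=\tilde O(\alpha/J)$. We use $h,\sigma,M,D$ as above, for an arbitrary $x\in\cX$.

For nonnegative losses, $\sigma^2\le M\,E|D|\le M(h+2f^*)$, and so
\begin{equation}\label{eq:nonneg}
a\sigma+bM-h\le a\sqrt{2Mf^*}+(a^2+b)M-\tfrac34h .
\end{equation}
With $M\le GR$ and $1/N\le\alpha/J$, this proves the first claim.

Under strong convexity, put $\kappa=G^2/\mu$. Then $M\le\sqrt{2\kappa h}$. Also $R\le2G/\mu$, so $GR/N\le2\kappa\alpha^2/J^2$. The second claim follows from $a\sqrt{Ah}+b\sqrt{2\kappa h}-h\le a^2A/2+b^2\kappa$. For the third, substitute $M\le\sqrt{2\kappa h}$ into \eqref{eq:nonneg} and maximize over $h\ge0$. The result is at most $C(a^4\kappa f^{*2})^{1/3}+(a^2+b)^2\kappa$.
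\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:freeze}]
Let the product of label and feature vector be $\frac12(\nu,\xi)$, where $\nu=1/(10\sqrt J)$ and $\xi$ is uniform on the $200$ signed basis vectors of $\mathbb R^{100}$. The objective is $\ln2$ at $0$, and it is $\ln(1+e^{-2})+0.08<0.21$ at $(40\sqrt J,0)$. So the excess loss at $0$ exceeds $0.4$.

We have $f_w'(0)=-\frac14(\nu,\bar\xi_w)$, where $\bar\xi_w$ is the local average of $\xi$. The variable $\|J\bar\xi_w\|^2$ has mean $J$ and variance at most $2J^2/100$. By Chebyshev's inequality, $\|\bar\xi_w\|\ge1/(2\sqrt J)$ with probability at least $0.96$. On that event, the unit vector $u_w=f_w'(0)/\|f_w'(0)\|$ has first coordinate at most $0.2$ in absolute value. Its other coordinates have mean zero by symmetry. Thus $\|Eu_w\|\le0.24<1/3=B/H$, and $\|\sum_{\cH}u_w\|<B$ with probability tending to one. In that case every $y\ne0$ satisfies
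\[
B\|y\|+\sum_{w\in\cH}\|f_w'(0)-y\|\ge\sum_{w\in\cH}\|f_w'(0)\|+B\|y\|-\Big\langle\sum_{w\in\cH}u_w,y\Big\rangle>\sum_{w\in\cH}\|f_w'(0)\|,
\]
so the geometric median is zero. As long as all iterates equal $0$, every corrected SAGA gradient equals $f_w'(0)$. The claim follows by induction.
\end{proof}

\end{document}
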